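# How many neurons can self-attention replace when a one-level transformer computes a table of category pairs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shin and Matzinger showed that a one-level transformer can compute a real function of two adjacent tokens either in its attention scores or in its fully connected part. We ask how the work can be divided between the two. There are $N$ categories, and the category block of the score matrix has rank at most $r$. We assume one causal Softmax head, one-hot inputs and unbounded weights, and we ask for arbitrarily small error. Then $(N-r)^2/(2N)+O(1)$ ReLU neurons suffice for every table and are necessary for almost every table.

A table of rank $\rho$ takes at most three neurons if $r\ge\rho$. For any $r$, almost every such table needs at least $\frac N2(1-\frac{2r+2}{\rho})$ neurons. When the scores are only added to the output, the transition is abrupt: almost every table of rank $r+1$ needs as many neurons as the hardest table, up to an additive constant.

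**Contents.** 1. Introduction. 2. Three hand programmed constructions. 3. Lower bounds for the number of neurons. 4. Choosing $r$ and $m$. 5. Conclusion.

## 1 Introduction

If self-attention is given more dimensions, how many neurons can be removed from the fully connected part? We study this for the task of Shin and Matzinger [1]. A text $X_1,\dots,X_M$, with $M\ge2$, consists of categories from $\{1,\dots,N\}$. A real $N\times N$ table $T$ is given, and the output at each position $i\ge2$ should be $T(X_{i-1},X_i)$.

The first solution in [1] spends one neuron on each entry of $T$, and the third spends one on each column. The second stores all of $T$ in the attention scores. The experiments there suggest that a trained model combines the last two. We want to know how small a combination can be.

A small example shows why one column per neuron is wasteful. Write $[z]_+=\max(z,0)$.

> A neuron that receives two one-hot categories $a,b$ computes $[u(a)+w(b)]_+$. With $u=(100,-96,-95)$ and $w=(100,-98,-97)$, its table is
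> $$\begin{pmatrix}200&2&3\\4&0&0\\5&0&0\end{pmatrix}.$$
> Apart from the corner, this neuron has written freely chosen positive values into a row and a column at once.

Call a matrix $\lambda[u(a)+w(b)]_+$ a *neuron*. The *width* $\operatorname{wd}(F)$ is the least number of neurons with sum $F$. The simplest way to combine the solutions of [1] is to add a score matrix $A$ to the output of the neurons. This gives the *additive model*:
$$m_{\rm add}(T,r)=\min\{\operatorname{wd}(T-A):\operatorname{rank}A\le r\}.$$

We also treat the transformer of [1] itself. Let $\vec X_i\in\mathbb R^{N+M}$ consist of the one-hot category $X_i$ and the one-hot position $i$. With square matrices $W,v$ of size $N+M$, put
$$s_{li}=\vec X_l^\top W\vec X_i,\qquad p_{li}=\frac{e^{s_{li}}}{\sum_{l'\le i}e^{s_{l'i}}},\qquad
\hat Y_i=C\Big[B\Big(\vec X_i+v\sum_{l\le i}p_{li}\vec X_l\Big)+\text{bias}\Big]_+ .$$
The number of neurons is the number of rows of $B$. The *attention rank* is the rank of the $N\times N$ category block of $W$.

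Let $m_{\rm tr}(T,r)$ be the least $m$ such that transformers with $m$ neurons and attention rank at most $r$ can make $|\hat Y_i-T(X_{i-1},X_i)|$ arbitrarily small, for all texts and all $i\ge2$. Define $m_*(T,r)$ in the same way without Softmax, that is, with $p_{li}=s_{li}$.

"Almost every table of rank $\rho$" refers to volume on the manifold $\mathcal R_\rho$ of matrices of rank $\rho$. The constants in $O(1)$ are absolute.

**Theorem 1 (additive model).** *Let $0\le r<\rho\le N$.*

*(a) Every table satisfies $m_{\rm add}(T,r)\le\frac{(N-r)^2}{2N}+O(1)$ and $m_{\rm add}(T,0)\le\lceil N/2\rceil+9$.*

*(b) Almost every table of rank $\rho$ satisfies $m_{\rm add}(T,r)\ge\frac{(N-r)^2}{2N-1}$. This bound persists if arbitrarily small errors are allowed.*

**Theorem 2 (one-head transformer).** *Let $0\le r\le N$, $1\le\rho\le N$ and $M\ge2$.*

*(a) Every table satisfies $m_{\rm tr}(T,r)\le m_{\rm add}(T,r)+3$ and $m_*(T,r)\le m_{\rm add}(T,r)+M$.*

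*(b) For almost every table of rank $\rho$, both $m_{\rm tr}(T,r)$ and $m_*(T,r)$ are at least*
$$\frac N2-\frac{r(2N-r)+2N}{2\rho}\ \ge\ \frac N2\Big(1-\frac{2r+2}{\rho}\Big).$$

*(c) For almost every table of rank $\rho$, also $m_*(T,r)\ge\frac{N}{r+3}\big(1-\frac{r+1}{\rho}\big)$.*

Take $\rho=N$. For almost every table, and so almost surely for the Gaussian tables used in [1],
$$\boxed{m_{\rm tr}(T,r)=\frac{(N-r)^2}{2N}+O(1).}\tag{1.1}$$
For small $\rho$, the lower bounds go well beyond parameter counting. A table of rank $4r+4\le N$ has only $O((r+1)N)$ degrees of freedom. Yet almost every such table needs $N/4$ neurons, which carry on the order of $N^2$ weights.

Section 2 proves the upper bounds and Section 3 the lower bounds. Section 4 uses them to decide which part should hold the table.

Counting the neurons needed for interpolation goes back at least to Baum [2]. For real labels on points in general position, Bubeck, Eldan, Lee and Mikulincer [3] come within a factor of about four of the parameter count. Madden and Thrampoulidis [4] come within about two, for generic points and a large class of activations. Pairs of one-hot vectors are far from general position, so these results do not apply here.

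For transformers, Nichani, Lee and Bietti [5] show that either attention or the fully connected part can store facts, with bounds optimal up to logarithmic factors. Garcia et al. [6] reach the optimal order for storage in the fully connected part. Both concern discrete answers and other embeddings. For real tables, Hambardzumyan et al. [7] show that almost every matrix has spiky rank at least $N/2$, and that spiky rank bounds ReLU width from below up to a logarithmic factor. We know of no earlier trade-off between the two parts that is sharp up to a bounded number of neurons.

Several ingredients are classical. The count $(N-r)^2$ and the use of a Schur complement come from Valiant's matrix rigidity [8]; see [9] for its geometry. Dividing the entries between rows and columns parallels the decomposition of $K_{N,N}$ into about $N/2$ star forests [10]. Section 3.1 adapts Palatini's argument on secant varieties (see [11]), and Section 3.2 uses a theorem of Flanders [12].

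All our statements concern representation with unbounded weights. We do not treat training, normalization layers or a fixed positive error.

## 2 Three hand programmed constructions

We begin with some rules for widths. Width is subadditive. It does not increase when rows or columns are set to zero, or when zero rows or columns are appended, because $u$ or $w$ can be made very negative there. The letter $H$ always denotes a sufficiently large number.

Let $\phi,\psi$ be integer-valued and let $x,y$ be real-valued. Then
$$\operatorname{wd}\Big(\mathbf 1(\phi(a)\ge\psi(b))\,\big(x(a)+y(b)\big)\Big)\le2.\tag{2.1}$$
Indeed, with $z=H(\phi(a)-\psi(b)+\frac12)$, this matrix is $[z+x+y]_+-[z]_+$. The same difference is used in [3]. Next,
$$\operatorname{wd}\big(\mathbf 1(\phi(a)=\psi(b))\,F(a,b)\big)\le2\operatorname{wd}(F)+2.\tag{2.2}$$
To see this, write $F=\sum_j\lambda_j[g_j]_+$, take $H>\max|g_j|$, and put $z=2H(\phi(a)-\psi(b))$. The expression
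$$\sum_j\lambda_j\big([z+g_j]_+-[z+g_j-H]_+\big)+\Big(\sum_j\lambda_j\Big)\big([z-H]_+-[z]_+\big)$$
equals $F$ when $z=0$ and vanishes when $|z|\ge2H$.

Finally, the third solution of [1], shifted to allow negative entries, reads
$$T(a,b)=\sum_{j=1}^N\big[T(a,j)+H-2H\,\mathbf 1(b\ne j)\big]_+-H.\tag{2.3}$$
So every table has width at most $N+1$.

### 2.1 First construction: each neuron works on rows and on columns

We first extend the example of the introduction. Let $D_1,\dots,D_\mu$ be sets of rows and $E_1,\dots,E_\mu$ sets of columns. Suppose each row and each column lies in at most $\kappa$ of them. Let $g_j=u_j(a)+w_j(b)$ and $g'_j=u'_j(a)+w'_j(b)$. We claim that
$$\operatorname{wd}\Big(\sum_{j=1}^\mu\big(\mathbf 1(a\in D_j)[g_j]_++\mathbf 1(b\in E_j)[g'_j]_+\big)\Big)\le\mu+8\kappa^2.\tag{2.4}$$

Define $\tilde g_j=\tilde u_j(a)+\tilde w_j(b)$ by
$$\tilde u_j=\begin{cases}u_j+H&\text{on }D_j,\\u'_j-H&\text{elsewhere,}\end{cases}\qquad
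\tilde w_j=\begin{cases}w'_j+H&\text{on }E_j,\\w_j-H&\text{elsewhere.}\end{cases}$$
Outside $D_j\times E_j$, the single neuron $[\tilde g_j]_+$ equals the $j$-th summand of (2.4). The total error is therefore
$$\sum_j\mathbf 1(a\in D_j,\ b\in E_j)\big([g_j]_++[g'_j]_+-[\tilde g_j]_+\big).$$

List the indices $j$ with $a\in D_j$ as $\phi_1(a),\dots,\phi_\kappa(a)$, padding with $-1$. List those with $b\in E_j$ as $\psi_1(b),\dots,\psi_\kappa(b)$, padding with $-2$. Where $\phi_s(a)=\psi_{s'}(b)=j$, we have
$$g_j=u_{\phi_s(a)}(a)+w_{\psi_{s'}(b)}(b).$$
This is a function of $a$ plus a function of $b$, and the same holds for $g'_j$ and $\tilde g_j$. So the error is a sum of $\kappa^2$ matrices $\mathbf 1(\phi_s(a)=\psi_{s'}(b))F_{ss'}$ with $\operatorname{wd}(F_{ss'})\le3$. Each has width at most $8$ by (2.2), which proves (2.4).

Now take $r=0$. Add a category if necessary so that $N$ is even, and group the categories in pairs. Write $a=(i,s)$ and $b=(i',s')$ with $s,s'\in\{0,1\}$. Let $D_j$ and $E_j$ be the $j$-th pair, and take
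$$g_j=H(2s-2s'+1)+y_j(b),\qquad g'_j=H(2s+2s'-1)+x_j(a).$$
On the $2\times2$ block $(i,i')$, the sum in (2.4) equals
$$\begin{pmatrix}H&H\\4H&4H\end{pmatrix}+\begin{pmatrix}y^0&x^0\\y^0+x^1&y^1+x^1\end{pmatrix},
\qquad y^{s'}=y_i(i',s'),\quad x^s=x_{i'}(i,s).$$
These four parameters occur in no other block, and they make the second matrix arbitrary.

> For instance, the block $\begin{pmatrix}5&2\\1&7\end{pmatrix}$ comes from $y^0=5$, $x^0=2$, $x^1=-4$, $y^1=11$.

The first matrix is $H(1+3s)$ in every block, so one neuron removes it. Since $\kappa=1$, every table satisfies
$$\boxed{\operatorname{wd}(T)\le\lceil N/2\rceil+9.}$$

### 2.2 Second construction: sharing the table with self-attention

We now prove the general bound of Theorem 1(a). Put $n=N-r$.

We may assume that $n$ is even. Otherwise delete the last row and column, which (2.1) restores with four neurons. If this leaves $n=0$ we are done, and otherwise $n^2/(2N)$ has not increased. So let $n\ge2$ be even, and put
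$$m=\lceil n^2/(2N)\rceil .$$
Then $n\ge2m$ and $N\ge n^2/(2m)$.

We will divide the categories into $n$ nonempty *classes*, numbered $0,\dots,n-1$. Let $f(a)$ be the class of $a$. The *block sum* of $F$ at the *cell* $(i,i')$ is the sum of the $F(a,b)$ with $f(a)=i$ and $f(b)=i'$. Our goal is the following statement.

**(S)** *For a suitable $f$ there is a linear space $L$ of matrices, all of width at most $m+O(1)$, whose $n^2$ block sums can be prescribed arbitrarily.*

#### 2.2.1 Self-attention leaves only the block sums

We show that (S) implies Theorem 1(a). Let $\Pi$ be the orthogonal projection onto the vectors that are constant on each class:
$$\Pi(a,b)=\mathbf 1(f(a)=f(b))\,/\,|f^{-1}(f(a))|.$$
By (2.2), $\operatorname{wd}(\mathrm{Id}-\Pi)\le8$.

Write matrices in $2\times2$ block form for the decomposition $\ker\Pi\oplus\operatorname{im}\Pi$, whose parts have dimensions $r$ and $n$. The matrix $\Pi F\Pi$ records the averages of $F$ over the cells. So (S) says that $F\mapsto F_{22}$ maps $L$ onto all $n\times n$ matrices.

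For $F\in L$, put $R=T-F$ and consider the equation
$$R_{22}=\varepsilon R_{21}(\mathrm{Id}+\varepsilon R_{11})^{-1}R_{12}.$$
At $\varepsilon=0$ it has a solution $F$, and its derivative in $F$ is onto. By the implicit function theorem, it has a solution for some small $\varepsilon\ne0$.

For this solution, let $A=R+\varepsilon^{-1}(\mathrm{Id}-\Pi)$. The block $A_{11}$ is invertible and its Schur complement vanishes, so $A$ has rank $r$. Moreover $T-A=F-\varepsilon^{-1}(\mathrm{Id}-\Pi)$ has width at most $m+O(1)$, as required.

#### 2.2.2 Reaching the cells one after another

Put $\mu=m+2$. A *column plan* consists of sets of classes $D_0,\dots,D_{\mu-1}$, together with an integer $t_j(b)$ for each $j$ and each category $b$. The plan *reaches* the cell $(i,f(b))$ if, for some $j$, the class $i$ is the least element of $D_j$ that is at least $t_j(b)$. Its *background* is the matrix
$$G(i,b)=\sum_{j:\,i\in D_j}\big[i-t_j(b)+\tfrac12\big]_+.$$
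The plan is *cheap* if each class lies in $O(1)$ of the sets $D_j$ and $\operatorname{wd}(G)=O(1)$. Row plans are defined by transposing.

We claim that (S) holds if a cheap column plan and a cheap row plan together reach every cell. Choose a representative category in each class, and let $\hat D_j$ consist of the representatives of the classes in $D_j$. For arbitrary numbers $y_j(b)$, put
$$F^{\rm col}(a,b)=\sum_j\mathbf 1\big(a\in\hat D_j,\ f(a)\ge t_j(b)\big)\,y_j(b).$$
Define $F^{\rm row}$ in the same way from the row plan, and let $L$ consist of all sums $F^{\rm col}+F^{\rm row}$.

Let $\hat G$ be $G$ placed on the rows of the representatives, with zeros elsewhere. Then
$$F^{\rm col}=\sum_j\mathbf 1(a\in\hat D_j)\Big[H\big(f(a)-t_j(b)+\tfrac12\big)+y_j(b)\Big]_+-H\hat G,$$
and the transposed formula holds for $F^{\rm row}$. By (2.4) and cheapness, every member of $L$ has width at most $\mu+O(1)$.

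Suppose the column plan reaches $(i,i')$ through $j$ and $b$. Set $y_j(b)=1$ and all other parameters to zero. The block sum at $(i,i')$ is then $1$, and every other nonzero block sum lies at a cell with a larger sum of indices. The same is true for cells reached by the row plan. We thus have a triangular system with ones on the diagonal, and (S) follows.

#### 2.2.3 Proving that cheap plans exist

Write $n=2md+n'$ with $d\ge0$ and $2m\le n'<4m$. The first $2md$ classes form the *front* and the last $n'$ form the *tail*. Cut the front into $2d$ consecutive *segments* of length $m$, numbered from $0$. Segments $2s$ and $2s+1$ form layer $s$, and the tail is layer $d$.

We allot every cell to its row or to its column, and choose the class sizes accordingly.

**Cells with an index in the front.** If the two indices lie in different layers, allot the cell to the line with the larger index. If they lie in the same front layer, allot it to its column when they share a segment, and to its row otherwise.

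A line in layer $s<d$ then receives $2s+1$ whole segments, and a tail line receives $2d$. Give its class that many categories, which we call *ordinary*. Their total number is $2md^2+2dn'$.

**Cells with both indices in the tail.** Put $N'=\lceil n'^2/(2m)\rceil$, so that $n'\le N'\le2n'$. Define
$$n_1=2n'-N',\qquad n_2=N'-n',\qquad\theta=n_2/(2N').$$
The first $n_1$ tail classes have type $1$ and the other $n_2$ have type $2$. A class of type $h$ receives $h$ further categories, which we call *special*.

There are $n_1+2n_2=N'$ special categories. So far we have used
$$2md^2+2dn'+N'=\lceil n^2/(2m)\rceil\le N$$
categories, and no class is empty. The remaining categories are *idle* and may be put in any class.

Cut the range of each type into two nearly equal intervals. A cell whose indices have the same type goes to its column if they lie in the same half, and to its row otherwise.

For the other cells, number the type-1 classes by $0\le x<n_1$ and the type-2 classes by $0\le y<n_2$. A cell joining $x$ and $y$, in either order, goes to its type-1 line if the fractional part of $x/n_1+y/n_2$ is less than $\theta$. Otherwise it goes to its type-2 line.

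The tail cells allotted to a line of type $h$ now lie in a set $I\cup J$. Here $I$ is one half of the range of type $h$, and $J$ is a cyclic interval in the range of the other type. The length of $J$ is
$$\ell=\lceil\theta n_2\rceil\ \text{ if }h=1,\qquad \ell=\lceil(1-\theta)n_1\rceil\ \text{ if }h=2.$$
Substituting $n_1=N'-2n_2$ and $n'=N'-n_2$ gives
$$\frac{n_1}2+\theta n_2=\frac{n'^2}{2N'}\le m,\qquad\frac{n_2}2+(1-\theta)n_1=\frac{n'^2}{N'}\le2m.$$
Hence $|I|+\ell\le hm+2\le S$, where $S=h\mu$.

**Assigning the tail cells to neurons.** We define an injection $\pi:I\cup J\to\{0,\dots,S-1\}$. Number $I$ in order by $e=0,1,\dots$, so that $e<S-\ell$. Number $J$ by $\ell$ consecutive integers $e$, counting from the start of its range and continuing past the end if $J$ wraps around. These numbers are less than $8m$.

If $\ell\ge S/2$, map $J$ by $e\mapsto e\bmod\ell$ and map $I$ by $e\mapsto e+\ell$.

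If $\ell<S/2$, map $J$ by $e\mapsto e\bmod S$. There are then two cases for $I$.

- The image of $J$ is an interval $[s,s+\ell)$. Send $e$ to $e$ if $e<s$, and to $e+\ell$ otherwise.
- The image of $J$ wraps around. Its complement is then $[s,s+S-\ell)$ with $s<\ell<S-\ell$. Send $e$ to $e$ if $e\ge s$, and to $e+S-\ell$ otherwise.

In all cases, $I\cup J$ splits into $O(1)$ intervals on which $\pi(i)-i$ is constant. Each modulus is at least $m/2$, so the quotients in the reductions are at most $16$. Every shift $\pi(i)-i$ is therefore a combination, with bounded integer coefficients, of $n_1$, $n_2$, $\mu$, the two values of $\ell$ and the starting points of the four halves.

Consequently the residues of these shifts modulo $\mu$, taken over all tail lines, form a set $\Delta$ of size $O(1)$.

**The plans.** We describe the column plan. The row plan is built in the same way from the cells allotted to rows.

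Put a front class $i$ in $D_{i\bmod m}$. Put a tail class $i$ in $D_{(i+\delta)\bmod\mu}$ for every $\delta\in\Delta$. Each class then lies in $O(1)$ sets. Choose the thresholds as follows.

- Match the ordinary categories of a column with its segments. If $b$ is matched with a segment, let every $t_j(b)$ be the first class of that segment. The indices $j<m$ then reach the whole segment.
- Let $b_0,\dots,b_{h-1}$ be the special categories of a tail column. If $\pi(i)=z\mu+j$ with $0\le j<\mu$, set $t_j(b_z)=i$. Since $i\in D_j$, the cell in row $i$ is reached.
- Set all remaining thresholds to $n$.

Every cell allotted to a column is now reached. It remains to bound the background.

For an ordinary or idle category, $t_j(b)=t(b)$ does not depend on $j$. So $G(i,b)$ equals $[i-t(b)+\frac12]_+$ on the front, and $|\Delta|$ times this on the tail. All these columns together cost two neurons.

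For a special category, $G(i,b)=0$ on the front, while on the tail
$$G(i,b)=\sum_{\delta\in\Delta}\big[i-t_{(i+\delta)\bmod\mu}(b)+\tfrac12\big]_+.$$
The range of $j$ splits into $O(1)$ intervals on which $t_j(b)$ is either $n$ or $j$ plus a constant. The tail is shorter than $4\mu$. Hence it splits into $O(1)$ intervals on which every summand is constant in $i$.

Each special column of $G$ is thus a step function with $O(1)$ steps. These columns together form a sum of $O(1)$ matrices $\mathbf 1(i\ge\psi(b))\,y(b)$, and (2.1) applies. Both plans are cheap, so (S) holds and
$$\boxed{m_{\rm add}(T,r)\le\frac{(N-r)^2}{2N}+O(1).}$$

### 2.3 Third construction: putting everything into one head

We prove Theorem 2(a). Start from a representation
$$T=A+\sum_j\lambda_j[u_j(a)+w_j(b)]_+$$
with $\operatorname{rank}A\le r$ and $m_{\rm add}(T,r)$ neurons. For the moment, treat $B$ and $V=Bv$ as independent matrices. Write $a=X_{i-1}$ and $b=X_i$.

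**With Softmax.** Use the scores
$$s_{li}=\varepsilon A(X_l,X_i)+\Gamma\big(l(2i-1)-l^2\big).$$
The positional term is largest exactly at $l=i-1$ and $l=i$. As $\Gamma\to\infty$, these positions receive weights $p$ and $1-p$, where
$$2p-1=\tanh\big(\varepsilon(A(a,b)-A(b,b))/2\big).$$

For neuron $j$, give $V$ the category entries $2u_j$ and give $B$ the category entries $w_j-u_j$. Unspecified entries are zero. The input of this neuron tends to $u_j(a)+w_j(b)$ as $\varepsilon\to0$.

Add one neuron for each sign $\eta=\pm1$. Its row of $V$ has entry $-2\eta(-1)^l/\varepsilon$ at position $l$. Its row of $B$ has entry $A(b,b)$ at category $b$ and $H\eta(-1)^i$ at position $i$. Its input tends to
$$\eta(-1)^i\big(A(a,b)-A(b,b)+H\big)+A(b,b).$$
This is $A(a,b)+H$ for one sign and negative for the other. A third, constant neuron subtracts $H$. Taking $\varepsilon$ small and then $\Gamma$ large makes the output arbitrarily close to $T(a,b)$.

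**Without Softmax.** Use $s_{li}=\varepsilon A(X_l,X_i)+\mathbf 1(l=i-1)$. For neuron $j$, give $V$ and $B$ the category entries $u_j$ and $w_j$. Its input again tends to $u_j(a)+w_j(b)$.

As in the second solution of [1], add a neuron for each $l<M$. Its row of $V$ has $1/\varepsilon$ at position $l$. Its row of $B$ has $H-1/\varepsilon$ at position $l+1$ and $-H$ at the other positions. It outputs $A(a,b)+H$ when $i=l+1$ and zero otherwise. With the constant neuron, we have added $M$ neurons.

**Recovering $v$.** If at most $N+M$ neurons were used, perturb $B$ slightly so that it has full row rank, and solve $Bv=V$. The output changes arbitrarily little. If more were used, start instead from (2.3) with $A=0$. No added neurons are then needed, and $N+1\le N+M$ neurons suffice. Hence
$$\boxed{m_{\rm tr}\le m_{\rm add}+3,\qquad m_*\le m_{\rm add}+M.}$$

## 3 Lower bounds for the number of neurons

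Once we fix the scores and the set of pairs on which each neuron is active, the output lies in a linear space. We show that such spaces cover the tables of low rank very inefficiently.

### 3.1 The case where the scores are only added to the output

We prove Theorem 1(b). Let $m<(N-r)^2/(2N-1)$. Given sets of pairs $\Omega_1,\dots,\Omega_m$, let $L$ be the space of all matrices
$$\sum_j\mathbf 1_{\Omega_j}(a,b)\big(u_j(a)+w_j(b)\big).$$
Its dimension is at most $(2N-1)m$. Every matrix of width at most $m$ lies in one of these finitely many spaces.

Write $\mathcal R_{\le r}$ for the matrices of rank at most $r$, and let $Z$ be the real Zariski closure of $\mathcal R_{\le r}+L$. Then
$$\dim Z\le N^2-(N-r)^2+(2N-1)m<N^2.$$

Suppose that $Z$ contains $\mathcal R_{\le r+1}$. For every matrix $E$ of rank one, we then have
$$\mathcal R_{\le r}+L+E\subset Z+L=Z.$$
Taking closures gives $Z+E\subset Z$. Every matrix is a sum of matrices of rank one, so $Z$ contains all matrices. This contradicts the dimension bound.

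Thus some polynomial vanishes on $Z$ but not on all of $\mathcal R_{\le\rho}$. Its composition with $(U,U')\mapsto UU'^\top$, for $N\times\rho$ matrices $U,U'$, is a nonzero polynomial. On pairs of full rank this map is a submersion onto $\mathcal R_\rho$. Hence $Z\cap\mathcal R_\rho$ has measure zero.

The finite union of the sets $Z$ is closed, so it also contains all limits of representable tables. For almost every table of rank $\rho>r$, we conclude that
$$\boxed{m_{\rm add}(T,r)\ge\frac{(N-r)^2}{2N-1}.}$$

### 3.2 Linear spaces that contain many tables of low rank

In the transformer the attention weights multiply the values, so the linear space moves with the scores. The translation argument above no longer applies. We use the curvature of $\mathcal R_\rho$ instead.

#### 3.2.1 One linear space

Let $L$ be a linear space of $N\times N$ matrices. Suppose it contains a nonempty $C^2$ submanifold $Z$ of $\mathcal R_\rho$ of codimension $c$. We claim that
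$$N^2-\dim L\le Nc/\rho.\tag{3.1}$$
We use Flanders' theorem [12]: a linear space of real $k\times k$ matrices, all of rank at most $s$, has dimension at most $ks$.

After multiplying on both sides by invertible matrices, we may assume that $\operatorname{diag}(\mathrm{Id}_\rho,0)\in Z$. Near this point, $\mathcal R_\rho$ consists of the matrices
$$\begin{pmatrix}\mathrm{Id}+E_{11}&E_{12}\\E_{21}&E_{21}(\mathrm{Id}+E_{11})^{-1}E_{12}\end{pmatrix}.$$
The tangent space $\mathcal T$ of $Z$ has codimension $c$ among the triples $(E_{11},E_{12},E_{21})$. Along a curve in $Z$ with such a velocity, the last block at time $\tau$ is $\tau^2E_{21}E_{12}+o(\tau^2)$.

Write a linear form that vanishes on $L$ as $\varphi'+\varphi$. Here $\varphi'$ acts on the first three blocks and $\varphi$ on the last. Differentiating along curves shows that $\varphi'$ vanishes on $\mathcal T$, so $\varphi'$ lies in a space of dimension $c$. If $\Phi$ is the space of those forms that have $\varphi'=0$, then
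$$N^2-\dim L\le c+\dim\Phi.$$

For $\varphi\in\Phi$, the second-order term shows that the quadratic form $\varphi(E_{21}E_{12})$ vanishes on $\mathcal T$. Regard $\varphi$ as a matrix. The quadratic form is then
$$\sum_{s=1}^\rho x_s^\top\varphi\,y_s,$$
where the $x_s$ are the columns of $E_{21}$ and the $y_s^\top$ are the rows of $E_{12}$.

This form is positive definite on a subspace of dimension $\rho\operatorname{rank}\varphi$. That subspace meets $\mathcal T$ only at zero, so $\operatorname{rank}\varphi\le c/\rho$. Flanders' theorem now gives $\dim\Phi\le(N-\rho)c/\rho$, and (3.1) follows.

#### 3.2.2 A family of linear spaces

To handle Softmax and limits, we use sets definable in the real field with the exponential function. This structure is o-minimal by Wilkie's theorem [13]. We need the following consequences [14, Chapters 4 and 7].

- A definable set is a finite union of $C^2$ submanifolds, and its dimension is the largest of theirs.
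- Closures and images under definable maps are definable and do not have larger dimension.
- If all fibres of a definable map have dimension at most $e$, then the dimension of its domain is at most $e$ plus that of its image.

Let $(L_\xi)$ be a definable family of linear spaces of matrices. Suppose each space has dimension at most $D$, and the parameter set has dimension at most $P$. Assume that the closure of $\bigcup_\xi L_\xi$ meets $\mathcal R_\rho$ in a set of positive measure. We bound $D$ from below.

Identify each space with its orthogonal projection, and let $\mathcal F$ be the closure of the family. This set is compact and definable, and it has dimension at most $P$. Its members are spaces of dimension at most $D$. By compactness their union is closed, so it contains the closure of $\bigcup_\xi L_\xi$.

Therefore the set
$$\{(L,T):L\in\mathcal F,\ T\in L\cap\mathcal R_\rho\}$$
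has dimension at least $\dim\mathcal R_\rho$. Projecting to $\mathcal F$, we find an $L$ for which $L\cap\mathcal R_\rho$ is nonempty and has codimension at most $P$ in $\mathcal R_\rho$. It contains a $C^2$ submanifold of the same codimension, so (3.1) gives
$$\boxed{D\ge N^2-NP/\rho.}\tag{3.2}$$

### 3.3 The case of the full transformer, with or without Softmax

We prove Theorem 2(b) and (c). It is enough to look at position $2$, with $X_1=a$ and $X_2=b$. The score $s_{12}$ has the form $A(a,b)+\alpha(a)+\beta(b)$ with $\operatorname{rank}A\le r$. The score $s_{22}$ depends only on $b$.

With Softmax, absorb $-s_{22}$ into $\beta$. The weight on position $1$ is then
$$p(a,b)=\big(1+e^{-A(a,b)-\alpha(a)-\beta(b)}\big)^{-1}.$$
The input of each neuron has the form
$$p(a,b)\big(u(a)-u(b)+\gamma\big)+w(b),$$
where the constant $\gamma$ comes from the positional values. Adding a constant to $u$ changes nothing. So, for fixed $(A,\alpha,\beta)$, these inputs form a linear space $\Lambda$ of dimension at most $2N$.

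Without Softmax, the inputs have the form $s_{12}(a,b)u(a)+w(b)$. They again form a space $\Lambda$ of dimension at most $2N$.

If $m$ neurons are active on the sets $\Omega_1,\dots,\Omega_m$, the output table lies in
$$\Big\{\sum_j\mathbf 1_{\Omega_j}g_j:\ g_1,\dots,g_m\in\Lambda\Big\}.$$
These spaces form a definable family with $D=2Nm$ and $P=r(2N-r)+2N$. The finitely many choices of the sets $\Omega_j$ do not add to $P$.

If the tables computed to arbitrary accuracy have positive measure in $\mathcal R_\rho$, then (3.2) gives
$$\boxed{m\ge\frac N2-\frac{r(2N-r)+2N}{2\rho}.}$$
This proves (b).

Without Softmax we can also use fewer parameters and larger spaces. Let $Q_1,\dots,Q_r$ span the row space of $A$. Each neuron input then has the form
$$x_0(a)+\sum_{s=1}^rx_s(a)Q_s(b)+x_{r+1}(a)\beta(b)+w(b).$$
Take only $(Q_1,\dots,Q_r,\beta)$ as parameters. Now $D=(r+3)Nm$ and $P=(r+1)N$, and (3.2) proves (c):
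$$\boxed{m\ge\frac N{r+3}\Big(1-\frac{r+1}\rho\Big).}$$

## 4 Choosing $r$ and $m$

In the additive model, one neuron and one dimension of attention are each described by two vectors of length $N$. So $r+m$ is a natural measure of size. For almost every table of rank $\rho$, Theorem 1 gives the following comparison.

| Where the table is stored | Attention rank | Least number of neurons | Size $r+m$ |
|---|---|---|---|
| Fully connected part | $0$ | $N/2+O(1)$ | $N/2+O(1)$ |
| Both parts | $0<r<\rho$ | $(N-r)^2/(2N)+O(1)$ | $N/2+r^2/(2N)+O(1)$ |
| Self-attention | $\rho$ | $0$ | $\rho$ |

The smallest size is $\min(\rho,N/2)+O(1)$. **In the additive model, and up to a bounded error, a generic table of rank below $N/2$ is best stored in self-attention. One of higher rank is best stored in the fully connected part, and mixing gains nothing.**

For $\rho=N$, equation (1.1) gives the same comparison for the Softmax transformer. The $r$-th dimension of attention replaces $1-r/N$ neurons, with a bounded cumulative error. For example, attention of rank $N/2$ lowers the number of neurons from about $N/2$ to about $N/8$.

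The words "almost every" matter. Every table of zeros and ones is a linear combination of $O(N/\log N)$ matrices $\mathbf 1(\phi(a)=\psi(b))$. This is the blocky rank bound of Pudlák–Rödl and Avraham–Yehudayoff, recalled in [7, Section 1.2.3]. By (2.2), such tables have width $O(N/\log N)$.

## 5 Conclusion

For almost every real table of category pairs, we have determined up to an additive constant how many neurons a one-head causal Softmax transformer needs for arbitrary accuracy, at every attention rank. We have also seen that generic low rank helps little unless self-attention has room for it. When $r+1=o(\rho)$, almost every table of rank $\rho$ still needs $(\frac12-o(1))N$ neurons.

The abrupt transition at $r=\rho$ is proved only for the additive model. For the full transformer and fixed $r$, our lower bounds are linear in $N$ from $\rho=r+2$ without Softmax, and from $\rho=2r+3$ with Softmax. The exact location of the transition remains open, as does the trade-off for bounded weights or a fixed error.

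## References

[1] E. Shin, H. Matzinger. Is logical analysis performed by transformers taking place in self-attention or in the fully connected part? arXiv:2501.11765.

[2] E. B. Baum. On the capabilities of multilayer perceptrons. *J. Complexity* 4 (1988).

[3] S. Bubeck, R. Eldan, Y. T. Lee, D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855.

[4] L. Madden, C. Thrampoulidis. Memory capacity of two layer neural networks with smooth activations. arXiv:2308.02001.

[5] E. Nichani, J. D. Lee, A. Bietti. Understanding factual recall in transformers via associative memories. arXiv:2412.06538.

[6] R. Garcia, J. Liu, R. Junkins, S. Eyuboglu, A. Rudra, C. Ré. MLPs are Hebbians: constructing efficient fact-storing MLPs for transformers. arXiv:2607.10034.

[7] L. Hambardzumyan, K. Myasnikov, A. Riazanov, M. Shirley, A. Shraibman. Spiky rank and its applications to rigidity and circuits. arXiv:2602.23503.

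[8] L. G. Valiant. Graph-theoretic arguments in low-level complexity. *Mathematical Foundations of Computer Science*, 1977.

[9] F. Gesmundo, J. D. Hauenstein, C. Ikenmeyer, J. M. Landsberg. Complexity of linear circuits and geometry. arXiv:1310.1362.

[10] Y. Egawa, M. Urabe, T. Fukuda, S. Nagoya. A decomposition of complete bipartite graphs into edge-disjoint subgraphs with star components. *Discrete Math.* 58 (1986).

[11] B. Ådlandsvik. Joins and higher secant varieties. *Math. Scand.* 61 (1987).

[12] H. Flanders. On spaces of linear transformations with bounded rank. *J. London Math. Soc.* 37 (1962).

[13] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9 (1996).

[14] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
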